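# A Short Proof of the Bernstein–von Mises Theorem for Quasi-Posteriors with Control Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yu (2024) study the posterior obtained by plugging a nonparametric first-stage estimate into a second-stage likelihood. Their main theorem states that this quasi-posterior is asymptotically normal in the total variation of moments norm. We give a short, self-contained proof under a subset of their assumptions. It linearizes the score on a ball containing a level set of the likelihood and then integrates one pointwise inequality. It needs no peeling, no maximal inequality, and no previous theory for the frequentist two-stage estimator. The same argument applies to the bootstrap quasi-posterior.

*Key words:* Bernstein–von Mises theorem, control function, Laplace approximation, quasi-posterior, two-stage estimation

## 1. Introduction

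Control functions remove endogeneity bias by adding estimated first-stage residuals to a structural equation. When the structural likelihood is hard to maximize, as in the multinomial Probit model, it is convenient to keep a frequentist first stage and run a Bayesian sampler in the second. Liu and Yu (2024), henceforth LY, developed the large-sample theory of this procedure. This paper simplifies the proof of their central result.

The data are i.i.d. observations $Y_i=(Y_{1i},Y_{2i})$ with law $P_0$. The first stage estimates a function $\zeta_0$ by $\widehat\zeta_n$, at a rate $r_n=o(n^{-1/4})$. The second stage has a density $p_\theta(\cdot;\zeta)$, with $\theta\in\Theta\subset\mathbb R^p$ and true value $\theta_0$. Given a prior density $\pi$, the quasi-posterior is
$$
\Pi_n(d\theta)\propto e^{\ell_n(\theta)}\pi(\theta)\,d\theta,\qquad \ell_n(\theta)\equiv\sum_{i=1}^n\log p_\theta(Y_{2i};\widehat\zeta_n). \tag{1.1}
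$$
Let $\widehat\theta_n$ be the frequentist two-stage estimator and $V_0$ the second-stage information matrix. Theorem 2.1 of LY says that the law of $\sqrt n(\theta-\widehat\theta_n)$ under $\Pi_n$ approaches $\mathbb N(0,V_0^{-1})$ in a weighted total variation norm.

Their proof divides the parameter space into three regions and rests on four lemmas. Within distance $Cr_n$ of $\theta_0$, they expand the empirical process of log-likelihood ratios. Between that radius and a fixed one, they use peeling and a maximal inequality. They also import a linear representation of $\widehat\theta_n$ from Nan and Wellner (2013).

We show that no cut at radius $r_n$ is needed. To first order, the first stage only shifts the score $S_n\equiv\nabla\ell_n/n$ by a vector that does not depend on $\theta$:
$$
\sqrt n\,S_n(\theta)=W_n-\sqrt n\,V_0(\theta-\theta_0)+o_P(1)\big(1+\sqrt n\,|\theta-\theta_0|\big),\qquad W_n=O_P(1). \tag{1.2}
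$$
Under LY's assumptions, the mean value inequality gives (1.2) on every shrinking neighborhood of $\theta_0$, *however slowly it shrinks*. We can therefore choose a ball so large that the likelihood ratio outside it is below $e^{-\sqrt n}$ by construction. Evaluating (1.2) at $\widehat\theta_n$ gives root-$n$ consistency, recentering there cancels $W_n$, and integration finishes the proof.

The argument also needs fewer hypotheses. It does not use LY's Assumption 2.5, the second Donsker condition in their Assumption 2.7(ii), their Assumption 2.7(iii), or the requirement $nr_n^2\to\infty$.

### 1.1 Related Literature

The closest work is LY, whose proof is the only one we know under their assumptions. Its three-region scheme follows Ghosh and Ramamoorthi (2003) and Chernozhukov and Hong (2003). The latter paper supplies the norm, and its general theorem takes a quadratic expansion of the criterion as a hypothesis. Frazier and Nott (2022) likewise assume an expansion when they condition on a finite-dimensional first-stage parameter.

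Other proofs use structure that is absent here. Miller (2021, Theorem 4) gives a concise dominated convergence argument that assumes a cubic remainder bound around the centering point. Brunel (2026) assumes a concave log-likelihood. Javurek et al. (2026) treat plug-in posteriors under Neyman orthogonality and sample splitting. Remark 2.1 explains why the textbook Taylor expansion is also unavailable.

Our ingredients are classical.

- Spokoiny (2013, Section 3.1) bases a Bernstein–von Mises theorem on a linearized gradient, treating its mean and its random part separately. He controls the random part through exponential moments of its derivative.
- Andrews (1994) and Newey (1994) combine a uniform law of large numbers for the derivative of a moment function with a first-stage analysis at $\theta_0$.
- The form of the remainder in (1.2), and its use to obtain the root-$n$ rate, go back to Huber (1967) and Pakes and Pollard (1989). Chen, Linton and Van Keilegom (2003) allow nuisance functions.
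- Two-region Laplace arguments appear in Walker (1969) and in Lee, Kosorok and Fine (2005). Our localization applies the usual consistency argument (van der Vaart, 1998, Theorem 5.7) to a level set.

Our contribution is to show that these elementary devices suffice for LY's theorem. Its proof below invokes no result from the works just cited.

### 1.2 Organization

Section 2 states the assumptions and results, and Section 3 concludes. Appendix A proves the results. Appendix B proves the one lemma they use.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. In an expression $P_0f$, any estimator indexing $f$ is held fixed. The symbols $o_P$ and $O_P$ refer to outer probability where necessary.

Let $l_{\theta,\zeta}=\log p_\theta(\cdot;\zeta)$, with gradient $\dot l_{\theta,\zeta}$ and Hessian $\ddot l_{\theta,\zeta}$ in $\theta$. Put
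$$
L(\theta)=P_0l_{\theta,\zeta_0},\qquad \Psi(\theta,\zeta)=P_0\dot l_{\theta,\zeta},\qquad S_n(\theta)=\mathbb P_n\dot l_{\theta,\widehat\zeta_n},\qquad V_0=-P_0\ddot l_{\theta_0,\zeta_0}.
$$
The nuisance space carries a pseudo-metric $d_G$. The prior density is zero outside $\Theta$.

## 2. Main Theoretical Results

### 2.1 Assumptions and Discussions

We first spell out the conventions implicit in LY. The set $\Theta$ has the Euclidean metric and contains an open ball $U$ centered at $\theta_0$. The map $\theta\mapsto l_{\theta,\zeta}(y)$ is twice differentiable on $U$, and the expectations above exist. The sets $\mathcal G_n$ below contain $\zeta_0$; LY use this when they apply their complexity conditions at $\zeta_0$ in their Lemmas S1 and S3.

**Assumption 2.1** (Identification). For each $\delta>0$, $\sup_{|\theta-\theta_0|>\delta}L(\theta)<L(\theta_0)$. Moreover, $\Psi(\theta_0,\zeta_0)=0$, and the least eigenvalue $\lambda_1$ of $V_0$ is positive.

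**Assumption 2.2** (First stage). Almost surely $\widehat\zeta_n\in\mathcal G_n$, and $d_G(\widehat\zeta_n,\zeta_0)=o_P(n^{-1/4})$.

**Assumption 2.3** (Centering). The estimator $\widehat\theta_n$ lies within $o_P(1)$ of a maximizer of $\ell_n$, and $S_n(\widehat\theta_n)=o_P(n^{-1/2})$.

**Assumption 2.4** (Prior). The probability density $\pi$ is continuous and positive at $\theta_0$, and $\int|\theta|^a\pi(\theta)\,d\theta<\infty$ for a given $a\ge0$.

**Assumption 2.5** (Differentiability). (i) As $d_G(\zeta,\zeta_0)\to0$, we have $\sup_{\theta\in\Theta}|P_0l_{\theta,\zeta}-L(\theta)|\to0$. (ii) For some matrix $\dot\Psi_\theta$ and linear map $\dot\Psi_\zeta$, as $(\theta,\zeta)\to(\theta_0,\zeta_0)$,
$$
\Psi(\theta,\zeta)=\dot\Psi_\theta(\theta-\theta_0)+\dot\Psi_\zeta[\zeta-\zeta_0]+o(|\theta-\theta_0|)+O\big(d_G^2(\zeta,\zeta_0)\big).
$$

**Assumption 2.6** (Complexity). As $\theta$ varies and $\zeta$ ranges over the sets $\mathcal G_n$, the functions $l_{\theta,\zeta}$ and the entries of $\ddot l_{\theta,\zeta}$ stay in a $P_0$-Glivenko–Cantelli class. The entries of $\dot l_{\theta_0,\zeta}$ stay in a $P_0$-Donsker class.

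**Assumption 2.7** (Tightness). $\Delta_{n,0}\equiv\sqrt n\big(\mathbb P_n\dot l_{\theta_0,\zeta_0}+\dot\Psi_\zeta[\widehat\zeta_n-\zeta_0]\big)=O_P(1)$.

Each of these is implied by an assumption of LY, as follows.

| LY | Here | What is no longer required |
|---|---|---|
| 2.1 | 2.1 | — |
| 2.2 | 2.2 | $nr_n^2\to\infty$ |
| 2.3 | 2.3 | A rate for the distance to the maximizer |
| 2.4 | 2.4 | Boundedness of $\pi$ |
| 2.5 | — | The whole assumption |
| 2.6 | 2.5 | — |
| 2.7 | 2.6 | The remainder class in (ii), and all of (iii) |
| 2.8 | 2.7 | The linear representation and the normal limit |

The proof of Theorem 2.1 uses only the defining properties of the classes in Assumption 2.6. They give
$$
\begin{gathered}
\sup_{\Theta\times\mathcal G_n}|(\mathbb P_n-P_0)l_{\theta,\zeta}|=o_P(1),\qquad
\eta_n\equiv\sup_{U\times\mathcal G_n}\|(\mathbb P_n-P_0)\ddot l_{\theta,\zeta}\|=o_P(1),\\
\sup_{\mathcal G_n}|\mathbb G_n\dot l_{\theta_0,\zeta}|=O_P(1).
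\end{gathered}\tag{2.1}
$$
The bound on $\eta_n$ is part of LY's Assumption 2.7(i), although their proof makes no explicit use of it. Here it does the work of the empirical process conditions that we omit.

### 2.2 Large Sample Behavior of the Quasi-Posterior

Let $\tilde\pi_n$ be the density of $h=\sqrt n(\theta-\widehat\theta_n)$ under $\Pi_n$, and let $\pi_\infty$ be the density of $\mathbb N(0,V_0^{-1})$. Write $\Phi_p$ for the standard normal distribution function on $\mathbb R^p$, and
$$
\|g\|_{TVM(a)}\equiv\int(1+|h|^a)\,|g(h)|\,dh .
$$

**Theorem 2.1** (LY's Theorem 2.1, under fewer assumptions). *Under Assumptions 2.1–2.7, $\Pi_n$ is well defined with probability tending to one, and*
$$
\|\tilde\pi_n-\pi_\infty\|_{TVM(a)}=o_P(1). \tag{2.2}
$$
*In particular,*
$$
\sup_{\xi\in\mathbb R^p}\Big|\Pi_n\big(\sqrt n\,V_0^{1/2}(\theta-\widehat\theta_n)\le\xi\big)-\Phi_p(\xi)\Big|=o_P(1). \tag{2.3}
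$$

LY's conclusions about the quasi-posterior mean $\widetilde\theta_n$ and covariance matrix $\widetilde{\mathrm{Var}}_n$ follow directly.

**Corollary 2.1.** *Let Assumptions 2.1–2.7 hold with $a\ge1$.*

*(i) We have $\widetilde\theta_n=\widehat\theta_n+o_P(n^{-1/2})$. If $a\ge2$, then also $n\widetilde{\mathrm{Var}}_n=V_0^{-1}+o_P(1)$.*

*(ii) Suppose also that $\Delta_{n,0}\Rightarrow\mathbb N(0,\Omega_0)$, and that $P_0|\dot l_{\theta_0,\zeta}-\dot l_{\theta_0,\zeta_0}|^2\to0$ as $d_G(\zeta,\zeta_0)\to0$. Then $\sqrt n(\widetilde\theta_n-\theta_0)\Rightarrow\mathbb N(0,V_0^{-1}\Omega_0V_0^{-1})$.*

The mean-square continuity in (ii) is implicit in the equicontinuity step of LY's Lemma S3. Theorem 2.1 does not need it.

**Remark 2.1.** The textbook proof expands $\ell_n$ to second order around $\widehat\theta_n$ and replaces the Hessian by $-nV_0$. LY's assumptions do not justify this replacement. For an example without a nuisance function, take $\Theta=[-1,1]$, $P_0=\mathbb N(0,1)$ with density $\varphi$, and
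$$
p_\theta(y)=\varphi(y-\theta)e^{-b(\theta)},\qquad b(\theta)=2\theta^4\big(1+\sin(1/\theta)\big),\qquad b(0)=0.
$$
Place the remaining mass on one extra, $P_0$-null point. Then $l_\theta-l_0=\theta y-\theta^2/2-b(\theta)$ has a linear random part, while $b\ge0$ and $b'(\theta)=O(\theta^2)$. So LY's assumptions hold with $\theta_0=0$, $V_0=1$ and a uniform prior. Yet $\ell_n''(\theta)/n=-1+2\sin(1/\theta)+O(|\theta|)$ changes sign in every neighborhood of $\theta_0$. Working with the score avoids this difficulty, because its mean needs a linear approximation only at $\theta_0$.

**Remark 2.2.** LY bound the contribution of their middle region by a power of $n$ times $e^{-cnr_n^2}$. This does not vanish when $nr_n^2=o(\log n)$, a case their assumptions allow. Our tail bound is $O_P(n^{(p+a)/2}e^{-\sqrt n})$ regardless of $r_n$. It covers that case and also a root-$n$ first stage.

### 2.3 The Bootstrap Quasi-Posterior

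Let $\mathbb P_n^*$ be the empirical measure of Efron's bootstrap sample, and let $\widehat\zeta_n^*$ and $\widehat\theta_n^*$ be the resampled estimators. A star marks any object computed from these in place of $(\mathbb P_n,\widehat\zeta_n,\widehat\theta_n)$. We write $Z_n^*=o_{P^*}(1)$ if, for every $\epsilon>0$, the conditional probability of $|Z_n^*|>\epsilon$ given the data is $o_P(1)$.

With continuous data, the assumptions above do not restrict the first-stage algorithm on samples with ties. We therefore state their bootstrap versions, which LY leave implicit.

**Theorem 2.2** (Bootstrap). *Let Assumptions 2.1–2.7 hold, with a finite envelope for the Donsker class. Suppose the starred versions of Assumptions 2.2, 2.3 and 2.7 hold under the joint law of the data and the resampling. Then $\|\tilde\pi_n^*-\pi_\infty\|_{TVM(a)}=o_{P^*}(1)$. If $a\ge1$, then $\sqrt n(\widetilde\theta_n^*-\widehat\theta_n^*)=o_{P^*}(1)$.*

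The last statement is the equivalence in LY's Theorem 2.2. It reduces bootstrap validity for the quasi-posterior mean to bootstrap validity for $\widehat\theta_n$, a frequentist question that we do not revisit.

## 3. Conclusion

The normal limit of the quasi-posterior follows from the single expansion (1.2). The first stage enters that expansion only through the intercept $W_n$. It therefore moves the center of the quasi-posterior and leaves its limiting spread unchanged, which explains the coverage failure found by LY.

## Appendix A: Proofs of Main Results

### Proof of Theorem 2.1

We work throughout on events whose probability tends to one.

**Step 1: Choose the ball.** Define the level set
$$
A_n\equiv\{\theta\in\Theta:\ \ell_n(\theta)\ge\ell_n(\theta_0)-\sqrt n\}.
$$
By (2.1) and Assumptions 2.2 and 2.5(i), $\gamma_n\equiv\sup_\Theta|\ell_n/n-L|=o_P(1)$. Every $\theta\in A_n$ satisfies $L(\theta)\ge L(\theta_0)-2\gamma_n-n^{-1/2}$, so Assumption 2.1 gives $\sup_{A_n}|\theta-\theta_0|=o_P(1)$. Since $A_n$ contains every maximizer of $\ell_n$, Assumption 2.3 gives $\widehat\theta_n=\theta_0+o_P(1)$.

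Let $B_n$ be the closed ball with center $\widehat\theta_n$ and radius $n^{-1/4}+\sup_{A_n}|\theta-\widehat\theta_n|$. Then
$$
\theta_0\in A_n\subset B_n\subset U,\qquad \sup_{B_n}|\theta-\theta_0|=o_P(1). \tag{A.1}
$$

**Step 2: Linearize the score.** All remainders in this step are uniform over $B_n$. Lemma B.1, which is the mean value inequality, and $\eta_n=o_P(1)$ give
$$
(\mathbb P_n-P_0)\dot l_{\theta,\widehat\zeta_n}=(\mathbb P_n-P_0)\dot l_{\theta_0,\widehat\zeta_n}+o_P(1)\,|\theta-\theta_0| .
$$
The lemma also identifies $\dot\Psi_\theta=-V_0$. Since $d_G^2(\widehat\zeta_n,\zeta_0)=o_P(n^{-1/2})$, Assumption 2.5(ii) and (A.1) give
$$
P_0\dot l_{\theta,\widehat\zeta_n}=\dot\Psi_\zeta[\widehat\zeta_n-\zeta_0]-V_0(\theta-\theta_0)+o_P(1)\big(n^{-1/2}+|\theta-\theta_0|\big).
$$
Adding the two displays and multiplying by $\sqrt n$ proves (1.2) on $B_n$, with
$$
W_n\equiv\mathbb G_n\dot l_{\theta_0,\widehat\zeta_n}+\sqrt n\,\dot\Psi_\zeta[\widehat\zeta_n-\zeta_0]=\Delta_{n,0}+\mathbb G_n\big(\dot l_{\theta_0,\widehat\zeta_n}-\dot l_{\theta_0,\zeta_0}\big). \tag{A.2}
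$$
The second equality uses $\Psi(\theta_0,\zeta_0)=0$. By Assumption 2.7 and (2.1), $W_n=O_P(1)$.

Put $u_n=\sqrt n(\widehat\theta_n-\theta_0)$. At $\theta=\widehat\theta_n$, the left side of (1.2) is $o_P(1)$, so $V_0u_n=W_n+o_P(1)(1+|u_n|)$. Hence $(\lambda_1-o_P(1))|u_n|\le|W_n|+o_P(1)$, and therefore
$$
u_n=O_P(1),\qquad W_n=V_0u_n+o_P(1). \tag{A.3}
$$
Write $\theta(h)=\widehat\theta_n+h/\sqrt n$. Substituting (A.3) into (1.2) gives $\sqrt n\,S_n(\theta(h))=-V_0h+o_P(1)(1+|h|)$. Integrating along a radius of $B_n$, we obtain, for $\theta(h)\in B_n$,
$$
\ell_n(\theta(h))-\ell_n(\widehat\theta_n)=\int_0^1h^\top\sqrt n\,S_n(\theta(th))\,dt=-\tfrac12h^\top V_0h+o_P(1)(1+|h|^2). \tag{A.4}
$$

**Step 3: Integrate one inequality.** Set
$$
f(h)=e^{-h^\top V_0h/2},\qquad f_n(h)=e^{\ell_n(\theta(h))-\ell_n(\widehat\theta_n)}\,\frac{\pi(\theta(h))}{\pi(\theta_0)},\qquad K_n=\frac{e^{\ell_n(\theta_0)-\ell_n(\widehat\theta_n)}}{\pi(\theta_0)},
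$$
with $f_n(h)=0$ when $\theta(h)\notin\Theta$. Taking $h=-u_n$ in (A.4) shows that $K_n=O_P(1)$. By (A.1), (A.4) and continuity of $\pi$ at $\theta_0$, there is $\varepsilon_n=o_P(1)$ such that $|\log(f_n(h)/f(h))|\le\varepsilon_n(1+|h|^2)$ whenever $\theta(h)\in B_n$. Enlarge it if necessary so that $\varepsilon_n\ge n^{-1/2}$. Then, for **every** $h\in\mathbb R^p$,
$$
|f_n(h)-f(h)|\le f(h)\big(e^{\varepsilon_n(1+|h|^2)}-1\big)+K_ne^{-\sqrt n}\,\pi(\theta(h)). \tag{A.5}
$$
If $\theta(h)\in B_n$, this follows from $|e^x-1|\le e^{|x|}-1$. Otherwise $|h|>n^{1/4}$, so $\varepsilon_n|h|^2\ge1$ and the first term is at least $f(h)$. In that case also $\theta(h)\notin A_n$, so the second term is at least $f_n(h)$.

Integrating (A.5) against $1+|h|^a$ gives
$$
\|f_n-f\|_{TVM(a)}\le\kappa(\varepsilon_n)+K_ne^{-\sqrt n}\,n^{p/2}\int\big(1+n^{a/2}|\theta-\widehat\theta_n|^a\big)\pi(\theta)\,d\theta,
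$$
where $\kappa(\varepsilon)\equiv\int(1+|h|^a)f(h)(e^{\varepsilon(1+|h|^2)}-1)\,dh$ is nonrandom. For $\varepsilon\le\lambda_1/4$, its integrand is at most $(1+|h|^a)e^{\lambda_1(1-|h|^2)/4}$. Thus $\kappa(\varepsilon)\to0$ as $\varepsilon\downarrow0$, by dominated convergence. The second term is $O_P(n^{(p+a)/2}e^{-\sqrt n})$, by Assumption 2.4 and $\widehat\theta_n=O_P(1)$. Hence $\|f_n-f\|_{TVM(a)}=o_P(1)$.

In particular, $\int f_n\to\int f\in(0,\infty)$ in probability. Since $\tilde\pi_n=f_n/\int f_n$ and $\pi_\infty=f/\int f$, this proves (2.2). The left side of (2.3) is at most $\int|\tilde\pi_n-\pi_\infty|$, so (2.3) follows. ∎

### Proof of Corollary 2.1

By (2.2), the moments of $\tilde\pi_n$ of order at most $a$ converge in probability to those of $\pi_\infty$. The mean of $\tilde\pi_n$ is $\sqrt n(\widetilde\theta_n-\widehat\theta_n)$, and its covariance matrix is $n\widetilde{\mathrm{Var}}_n$. This proves (i).

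For (ii), we use van der Vaart (1998, Lemma 19.24): if random functions $g_n$ lie in a Donsker class and $P_0(g_n-g)^2=o_P(1)$ for some $g\in L_2(P_0)$, then $\mathbb G_n(g_n-g)=o_P(1)$. Applied to (A.2), it gives $W_n=\Delta_{n,0}+o_P(1)$. By (i) and (A.3), $\sqrt n(\widetilde\theta_n-\theta_0)=V_0^{-1}\Delta_{n,0}+o_P(1)$. ∎

### Proof of Theorem 2.2

We use two standard facts, stated under the joint law (Giné and Zinn, 1990; van der Vaart and Wellner, 1996, Lemma 3.6.16 and Theorem 3.6.1).

- Over a Glivenko–Cantelli class, $\sup_g|(\mathbb P_n^*-P_0)g|=o_P(1)$.
- Over a Donsker class with finite envelope, $\sqrt n\sup_g|(\mathbb P_n^*-\mathbb P_n)g|=O_P(1)$.

Thus (2.1) holds with $\mathbb P_n^*$ in place of $\mathbb P_n$ and $\sqrt n(\mathbb P_n^*-P_0)$ in place of $\mathbb G_n$. Beyond Assumptions 2.2, 2.3 and 2.7, the proofs of Theorem 2.1, Corollary 2.1(i) and Lemma B.1 use $\mathbb P_n$ only as a finitely supported measure satisfying (2.1). Their conclusions therefore hold for the starred objects under the joint law. Markov's inequality, applied to the conditional probabilities, turns joint $o_P(1)$ into $o_{P^*}(1)$. ∎

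## Appendix B: Proof of the Technical Lemma

Both parts of the lemma are immediate if one may differentiate under $P_0$. The proof below avoids assuming this.

**Lemma B.1.** *Under Assumptions 2.5(ii) and 2.6, for all $\theta\in U$ and $\zeta\in\mathcal G_n$,*
$$
\big|(\mathbb P_n-P_0)(\dot l_{\theta,\zeta}-\dot l_{\theta_0,\zeta})\big|\le\eta_n\,|\theta-\theta_0|. \tag{B.1}
$$
*Moreover, $\dot\Psi_\theta=-V_0$.*

*Proof.* Fix $n$, the data, $\theta$ and $\zeta$. Let $\mathbb Q_m$ be the empirical measure of a fresh sample of size $m$ from $P_0$. The mean value inequality, applied to a finite sum of differentiable functions, gives
$$
\big|(\mathbb P_n-\mathbb Q_m)(\dot l_{\theta,\zeta}-\dot l_{\theta_0,\zeta})\big|\le\Big(\eta_n+\sup_{\vartheta\in U}\|(\mathbb Q_m-P_0)\ddot l_{\vartheta,\zeta}\|\Big)|\theta-\theta_0|.
$$
Let $m\to\infty$. The law of large numbers on the left and the Glivenko–Cantelli property on the right yield (B.1).

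Now take $\zeta=\zeta_0$ and $\theta=\theta_0+tv$ in (B.1), with $|v|=1$. Dividing by $t$ and letting $t\downarrow0$ gives $\|\mathbb P_n\ddot l_{\theta_0,\zeta_0}-\dot\Psi_\theta\|\le\eta_n$. Also $\|\mathbb P_n\ddot l_{\theta_0,\zeta_0}+V_0\|\le\eta_n$, by the definition of $\eta_n$. The constant $\|\dot\Psi_\theta+V_0\|$ is therefore at most $2\eta_n=o_P(1)$, so it is zero. ∎
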